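# Iterative Learning Economic MPC with a Long Finite Horizon Converges to the Global Optimum of Regular Dissipative Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning limit of the iterative learning economic model predictive controller (ILEMPC) of Long, Xie and Liu is determined for a class of nonlinear, nonconvex constrained problems. The existing guarantee assumes that the iterations converge, and gives optimality only on windows of one horizon length. We consider subanalytic problems that are dissipative with respect to an interior steady state, at which the data are analytic, the linearization is controllable and the rotated cost has a unique, nondegenerate minimum. For every sufficiently long fixed horizon, the unmodified controller, with its subproblems solved globally, converges uniformly in time to the set of globally optimal infinite-horizon trajectories. Convexity, constraint qualifications along the transient and uniqueness of optimal solutions are not needed. The initial trajectory must satisfy a reachability condition but may have infinite cost. If its cost is finite, the optimality gap of iteration $j$ is $O(j^{-\beta})$ for some $\beta>1$. Examples show that the result fails for $C^\infty$ data and that no single exponent $\beta>1$ works for all problems.

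## I. Introduction

Economic model predictive control (MPC) optimizes the operating cost of a constrained plant by solving finite-horizon problems [1]. Under dissipativity and controllability conditions, its performance loss tends to zero as the horizon grows [2], [3], but a loss generally remains at each fixed horizon. When a task is repeated, it is natural to ask whether learning can remove this loss completely while the horizon stays fixed.

Several partial answers are available. In [4], the authors build a terminal set and a terminal cost from stored trajectories. Assuming convergence of the iterations, convexity and a set containment condition, they obtain optimality of the limit over arbitrarily long finite horizons. In [5], infinite-horizon optimality of a fixed point of that controller is proved for linear systems with quadratic cost and polyhedral constraints, under a linear independence constraint qualification. In [6], the authors show by simulation that the same controller can remain on an inferior route in a nonconvex task. They add an exploration mechanism, whose guarantee is relative to the best limiting cost among the discovered modes. For the related overlapping Schwarz method, linear convergence is proved in [7], locally for nonlinear problems and globally for linear-quadratic ones.

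The closest work is that of Long, Xie and Liu [8]; see also [9]. Their ILEMPC uses a single terminal equality constraint taken from the preceding execution. They show that average and accumulated costs do not increase. If the iterations converge and the subproblems have unique solutions, their Theorem 3.3 states that the limit is optimal between its own endpoints on every window of $N$ steps. This leaves open whether the iterations converge, how fast they do so, and whether the limit solves the infinite-horizon problem.

This paper addresses these three questions without changing the controller. All results assume dissipativity, a regular steady state, a reachability condition on the initial trajectory and a sufficiently long horizon. Our contributions are the following.

1) For subanalytic data that are analytic near the steady state, the learned trajectories converge to the set of global infinite-horizon optima. If the initial cost is finite, the optimality gaps are summable over the iterations. To our knowledge, no earlier result gives exact global optimality of a fixed-horizon learning MPC for a general class of nonconvex nonlinear problems. Unlike [5], we need no constraint qualification along the trajectory, although [5] can certify a given short horizon and our result does not.

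2) If the data are only $C^2$ near the steady state, the average-cost gap still contracts by a factor exponentially small in $N$. Under quadratic growth, a finite accumulated-cost gap also decays geometrically.

3) In the subanalytic case, the required horizon is at most logarithmic in the inverse distance from the initial state to a set of lower dimension. An example shows that this order is attained.

The main step is an inequality that compares one execution of the task with one proximal step, of step size exponentially large in $N$, on a fixed function of $n$ variables. Several supporting arguments adapt known ones. Local regularity of the value function goes back to [10] in continuous time. The turnpike argument follows [2], [3], and the sensitivity estimate is of the type used in [7]. Deriving rates for proximal methods from the Łojasiewicz inequality follows [11].

Section II describes the controller and the assumptions, and Section III contains the analysis. Section IV treats varying initial states, Section V gives examples, and Section VI concludes.

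We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\phi^k$ for the $k$-th iterate of a map $\phi$. A matrix is Schur if its spectral radius is less than one.

## II. Problem Formulation and ILEMPC Scheme

The plant is
$$x(k+1)=f(x(k),u(k)),\qquad x(0)=x^0,$$
with compact constraint sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$. The map $f$ and the stage cost $l$ are continuous on $\mathbb X\times\mathbb U$. Write $z=(x,u)$ and $\mathbb Z=\{z\in\mathbb X\times\mathbb U: f(z)\in\mathbb X\}$. A *trajectory* $\mathbf z=(z(k))$ is a finite or infinite sequence in $\mathbb Z$ that obeys the dynamics.

An infinite trajectory $\mathbf z_0$ from $x^0$ is given. Each iteration $j\ge1$ starts from $x^0$, and at time $k$ the controller of [8] solves the following problem.

**Problem 1**
$$\min\ \sum_{i=k}^{k+N-1}l(z(i|k))$$
subject to
$$z(i|k)\in\mathbb Z,\quad x(i+1|k)=f(z(i|k)),\quad x(k|k)=x_j(k),\quad x(k+N|k)=x_{j-1}(k+N).$$

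The first input of an arbitrary global minimizer is applied, and the closed-loop trajectory is denoted by $\mathbf z_j$. Let $W_T(x,\zeta)$ be the least cost of a $T$-step trajectory from $x$ to $\zeta$, with value $+\infty$ if there is none. By compactness, $W_T$ is lower semicontinuous and is attained when finite.

We place the steady state at the origin and normalize its cost, so that $f(0)=0$ and $l(0)=0$.

**Assumption 2.1.** There is a continuous $\lambda:\mathbb X\to\mathbb R$ with $\lambda(0)=0$ such that the rotated cost $L(z)=l(z)+\lambda(x)-\lambda(f(z))$ is positive on $\mathbb Z\setminus\{0\}$.

**Assumption 2.2.** The origin is interior to $\mathbb X\times\mathbb U$, and $f,l,\lambda$ are $C^2$ near it. The matrix $H=\nabla^2L(0)$ is positive definite, and $(A,B)=(f_x(0),f_u(0))$ is controllable.

Assumption 2.1 corresponds to the dissipativity and unique-minimizer conditions of [8]. Together, the two assumptions give constants $c_L,C_L>0$ with
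$$c_L|z|^2\le L(z)\le C_L|z|^2,\qquad z\in\mathbb Z.\tag{1}$$
An infinite trajectory of finite rotated cost therefore tends to zero. Since $\lambda$ is bounded, every infinite trajectory has a well-defined cost
$$J(\mathbf z)=\sum_{k\ge0}l(z(k))=\sum_{k\ge0}L(z(k))-\lambda(x(0))\in(-\infty,\infty].$$
Let $V(x)$ be the infimum of $J$ over trajectories from $x$, and put $\tilde V=V+\lambda\ge0$. A finite infimum is attained, by a diagonal argument and Fatou's lemma.

Put $J^*=V(x^0)$, and let $\mathcal O$ be the set of optimal trajectories from $x^0$. The performance measures are
$$J_j=J(\mathbf z_j),\qquad \bar S_j=\limsup_{T\to\infty}\frac1T\sum_{k<T}l(z_j(k)),\qquad \operatorname{dist}(\mathbf z,\mathcal O)=\inf_{\mathbf z^*\in\mathcal O}\sup_k|z(k)-z^*(k)|.$$

Let $\mathbb C_d$ be the set of states that can be steered to the origin in $d$ steps, and $\mathbb D_d$ the set of states reachable from it in $d$ steps. Both sets are compact and increase with $d$.

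**Definition 2.1.** For $d\ge n$, the initial trajectory is *$d$-admissible* if $x^0\in\mathbb C_d$ and $x_0(k)\in\mathbb D_d$ for all $k\ge d$.

**Remark 2.1.** By Lemma 3.2 below, $\mathbb C_n\cap\mathbb D_n$ is a neighborhood of the origin. Hence every trajectory that converges to the steady state is $d$-admissible for some $d$. The definition also allows periodic and chaotic trajectories.

The next lemma is the shifting argument of [8].

**Lemma 2.1.** Under Assumptions 2.1 and 2.2, Problem 1 is always feasible, $J_j\le J_{j-1}$, and for every $T\ge0$,
$$\sum_{k<T}l(z_j(k))+W_N(x_j(T),x_{j-1}(T+N))\le W_N(x^0,x_{j-1}(N))+\sum_{k=N}^{N+T-1}l(z_{j-1}(k)).\tag{2}$$

*Proof.* At time zero, the first $N$ pairs of $\mathbf z_{j-1}$ are feasible. A candidate at time $k+1$ is obtained by deleting the first pair of the solution at time $k$ and appending $z_{j-1}(k+N)$. Summing the resulting inequalities gives (2).

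Both sides of (2) are costs of trajectories with the same endpoints, so (2) also holds for the rotated cost. As $L\ge0$, it follows that $\sum_{k<T}L(z_j(k))\le\sum_{k<N+T}L(z_{j-1}(k))$. Now let $T\to\infty$. ∎

## III. Analysis

Assumptions 2.1 and 2.2 hold throughout this section, and $d\ge n$ is fixed.

### A. Behavior near the steady state

**Lemma 3.1.** Near the origin, $V$ is $C^2$, and the optimal trajectory is unique and is generated by a $C^1$ feedback $\kappa$ with $\kappa(0)=0$. The matrix $A_\kappa=A+BD\kappa(0)$ is Schur. If $f$ and $l$ are analytic near the origin, so is $V$.

*Proof.* Let $\hat\lambda$ be the second-order Taylor polynomial of $\lambda$ at zero, and let $\hat L$ be the corresponding rotated cost. Then $\hat L(z)=\frac12z^\top Hz+o(|z|^2)$. Choose $K_0$ with $A+BK_0$ Schur, and consider
$$x(0)=\xi,\qquad x(k+1)=f(x(k),K_0x(k)+w(k)).$$

The $\ell^2$ norm dominates the supremum norm, so these equations are $C^2$ near zero in $\ell^2$. Their linearization in $x$ is boundedly invertible. By the implicit function theorem, each small $(\xi,w)\in\mathbb R^n\times\ell^2$ gives a feasible trajectory in $\ell^2$ that depends on $(\xi,w)$ in a $C^2$ manner.

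The function $\mathcal J(\xi,w)=\sum_k\hat L(z(k))$ is $C^2$ with $D\mathcal J(0)=0$. Its second derivative at zero is $\sum_k\delta z(k)^\top H\delta z(k)$ along the linearized dynamics, which is coercive in $w$. Hence, for small $\xi$, the function $\mathcal J(\xi,\cdot)$ is strictly convex on a fixed small ball. The implicit function theorem gives its minimizer $w(\xi)$ as a $C^1$ function with $w(0)=0$.

The corresponding trajectory shows that $\tilde V(\xi)=O(|\xi|^2)$. By (1), every optimal trajectory from $\xi$ then has $\ell^2$ norm $O(|\xi|)$, so it belongs to the family just constructed. It is therefore unique, and
$$V(\xi)=\mathcal J(\xi,w(\xi))-\hat\lambda(\xi).$$
The derivative $DV=D_\xi\mathcal J(\xi,w(\xi))-D\hat\lambda$ is $C^1$. If $f$ and $l$ are analytic, all the maps above are analytic, and hence so is $V$.

Let $\kappa(\xi)$ be the first optimal input. Tails of optimal trajectories are optimal, so $\kappa$ generates the whole trajectory. Put $P=\nabla^2\tilde V(0)\succeq0$. The second-order terms of $\tilde V(x)=L(x,\kappa(x))+\tilde V(f(x,\kappa(x)))$ give $P-A_\kappa^\top PA_\kappa\succ0$, so $A_\kappa$ is Schur. ∎

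Let $\rho<1$ be the spectral radius of $A_\kappa$, which is the closed-loop matrix of the linear-quadratic regulator for $(A,B,H)$. Fix $\sigma\in(\rho,1)$. After a linear change of state coordinates, which affects only constants, we have $|A_\kappa|<\sigma$.

From now on, *constants* depend only on $f,l,\lambda,\mathbb X,\mathbb U,d$ and $\sigma$. They do not depend on $N$, on $x^0$, on the initial trajectory or on the choice of minimizers. The positive constants $c$ and $C$ may change from line to line.

When $V(f(z))<\infty$, define the Bellman residual
$$r(z)=l(z)+V(f(z))-V(x)\ge0.$$
When $V(x)$ and $V(\zeta)$ are finite, put
$$E_T(x,\zeta)=W_T(x,\zeta)+V(\zeta)-V(x).$$
This is the least sum of residuals over $T$-step trajectories from $x$ to $\zeta$. With fixed endpoints, the costs $l$, $L$ and $r$ have the same minimizers.

Near the origin we use the input coordinate $v=u-\kappa(x)$, and write
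$$g(x,v)=f(x,\kappa(x)+v),\qquad \phi(x)=g(x,0),\qquad q(x,v)=r(x,\kappa(x)+v).$$
The nonnegative $C^2$ function $r$ vanishes on the graph of $\kappa$, so its gradient vanishes there as well. Thus $\nabla^2r(0)$ annihilates the tangent space of that graph. With $R=r_{uu}(0)=H_{uu}+B^\top PB\succ0$, we obtain, as $(x,v)\to0$,
$$\nabla_vq=Rv+o(1)|v|,\qquad \nabla_xq=o(1)|v|,\qquad (g_x,g_v)\to(A_\kappa,B).\tag{3}$$

For small $a>0$, no constraint is active on $\mathcal N=\{|x|\le a,\ |v|\le a\}$, and on this set
$$|\phi(x)-\phi(x')|\le\sigma|x-x'|,\qquad |g(x,v)-\phi(x)|\le C|v|,\qquad c|v|^2\le q(x,v)\le C|v|^2.\tag{4}$$
Consequently, a trajectory in $\mathcal N$ satisfies
$$|x(T)-\phi^T(x(0))|\le C\sum_{t<T}\sigma^{T-1-t}|v(t)|.\tag{5}$$

**Lemma 3.2.** There is a ball $\mathbb B=\{|x|\le b\}$, $b>0$, such that for all $T\ge n$ and $x,\zeta\in\mathbb B$,
$$c|\zeta-\phi^T(x)|^2\le E_T(x,\zeta)\le C|\zeta-\phi^T(x)|^2.\tag{6}$$
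Every minimizing trajectory satisfies
$$\sum_{t<T}L(z(t))\le C(|x|^2+|\zeta|^2),\qquad |v(0)|\le C\sigma^T|\zeta-\phi^T(x)|.\tag{7}$$

*Proof.* The pair $(A_\kappa,B)$ is controllable, so the derivative at zero of the $n$-step endpoint with respect to $\mathbf v=(v(0),\dots,v(n-1))$ is onto. Restrict $\mathbf v$ to a subspace on which this derivative is invertible. The implicit function theorem gives a $C^1$ steering input $\mathbf v(x,\zeta)$ with $\mathbf v(x,\phi^n(x))=0$. Hence $|\mathbf v(x,\zeta)|\le C|\zeta-\phi^n(x)|$. Using $v=0$ for $T-n$ steps and then this input proves the upper bound in (6).

The rotated cost of a minimizer is $E_T(x,\zeta)+\tilde V(x)-\tilde V(\zeta)$, which gives the first bound in (7). By (1), every minimizer lies in the interior of $\mathcal N$ if $b$ is small. The lower bound in (6) now follows from (4), (5) and the Cauchy–Schwarz inequality.

For small $a$, the last $n$ linearized steps of a minimizer are controllable. Hence there are Lagrange multipliers $\eta_1,\dots,\eta_T$ with
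$$\nabla_vq+g_v^\top\eta_{t+1}=0\quad(0\le t<T),\qquad \eta_t=\nabla_xq+g_x^\top\eta_{t+1}\quad(0<t<T),$$
where the derivatives are evaluated at $(x(t),v(t))$. By (3),
$$|v(t)|\le C|\eta_{t+1}|,\qquad |\eta_t-A_\kappa^\top\eta_{t+1}|\le\varepsilon|\eta_{t+1}|,\qquad |B^\top\eta_{t+1}|\le C|v(t)|+\varepsilon|\eta_{t+1}|.$$
Here $\varepsilon\to0$ as $a\to0$, while $C$ stays bounded. For small $a$, the second inequality gives $|\eta_t|\le\sigma|\eta_{t+1}|$. Controllability then yields
$$|\eta_T|\le C\sum_{i<n}|B^\top(A_\kappa^\top)^i\eta_T|\le C\sum_{i<n}|v(T-1-i)|+C\varepsilon|\eta_T|.$$
Fix $a$ so that $C\varepsilon\le\frac12$, and choose $b$ afterwards. Then $|\eta_T|\le CE_T(x,\zeta)^{1/2}$ and $|v(0)|\le C\sigma^{T-1}|\eta_T|$. Together with (6), this completes (7). ∎

We also take $b$ so small that $|z|\le b$ implies $(x,v)\in\mathcal N$, and that Lemma 3.1 holds on a neighborhood of $\mathbb B$.

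**Lemma 3.3.** There are integer constants $M\ge1$ and $N_1\ge\max\{d,M+n\}$ with the following property. If $N\ge N_1$ and $\mathbf z_0$ is $d$-admissible, then for each $j\ge1$ the function $V$ is bounded along $\mathbf z_j$, and $|z_j(k)|\le b$ for all $k\ge M$. The same holds for every trajectory in $\mathcal O$.

*Proof.* Put $\Lambda=d\max_{\mathbb Z}L$ and $\mathbb S=\{x:\tilde V(x)\le\Lambda\}$, so that $x^0\in\mathbb S$. Take $x\in\mathbb S$, $\zeta\in\mathbb D_d$ and an optimal infinite trajectory $\mathbf z^*$ from $x$.

By (1), $\mathbf z^*$ visits $\mathbb B$ no later than time $\Lambda/(c_Lb^2)$. Follow it until then, go to the origin in $n$ steps, wait, and use the last $d$ steps to reach $\zeta$. For large $N$, this is an $N$-step trajectory of rotated cost at most $3\Lambda$.

Let $\bar{\mathbf z}$ be any minimizer for $W_N(x,\zeta)$. By (1), some $t\in\{0,\dots,N-n-1\}$ satisfies
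$$|z^*(t)|^2+|\bar z(t+n)|^2\le\frac{4\Lambda}{c_L(N-n)}.$$
For large $N$, both states lie in $\mathbb B$, and (7) joins them in $n$ steps at rotated cost at most $C/N$. The first $t+n$ steps of $\bar{\mathbf z}$ are optimal between their endpoints, so their rotated cost is at most $\tilde V(x)+C/N$. Since also $\tilde V(\bar x(t+n))\le C/N$, we obtain
$$L(\bar z(0))+\tilde V(\bar x(1))\le\tilde V(x)+C/N.\tag{8}$$

On $\mathbb S$ we have $\tilde V(x)\le C|x|^2$, so $L(x,u)\ge\gamma\tilde V(x)$ for a constant $\gamma\in(0,1)$. Thus $\tilde V(\bar x(1))\le(1-\gamma)\tilde V(x)+C/N$, and $\bar x(1)\in\mathbb S$ for large $N$. If all terminal states of iteration $j$ lie in $\mathbb D_d$, induction on $k$ and (8) give $x_j(k)\in\mathbb S$ and
$$c_L|z_j(k)|^2\le(1-\gamma)^k\Lambda+C/N.$$
Choose $M$ and then $N_1$ so that the right side is at most $c_Lb^2$ for $k\ge M$ and $N\ge N_1$.

The terminal states of iteration 1 lie in $\mathbb D_d$ by admissibility. Those of later iterations lie in $\mathbb B\subset\mathbb D_d$, by induction on $j$. Finally, optimal trajectories satisfy (8) without the error term, so the same bounds apply to them. ∎

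### B. Average performance analysis

In the rest of this section, $\mathbf z_0$ is $d$-admissible and $N\ge N_1$. The constant $N_1$ is enlarged when necessary. For $j\ge1$, put $r_j(k)=r(z_j(k))$ and $y_j=x_j(M)$. For $j\ge2$, put
$$\mathcal E_j=E_N(y_j,x_{j-1}(M+N)).$$

**Lemma 3.4.** Let $\bar\sigma=(1+\sigma)/2$. For $j\ge2$ and $k\ge M$,
$$r_j(k)\le C\sigma^{2N}\Big(\bar\sigma^{k-M}\mathcal E_j+\sum_{i=M}^{k-1}\bar\sigma^{k-1-i}r_{j-1}(i+N)\Big).\tag{9}$$

*Proof.* Let $e(k)=x_{j-1}(k+N)-\phi^N(x_j(k))$. Lemmas 3.2 and 3.3 give
$$|v_j(k)|\le C\sigma^N|e(k)|,\qquad |e(M)|^2\le C\mathcal E_j.$$
Decompose
$$\begin{aligned}e(k+1)={}&\big[x_{j-1}(k+N+1)-\phi(x_{j-1}(k+N))\big]\\&+\big[\phi(x_{j-1}(k+N))-\phi^{N+1}(x_j(k))\big]+\big[\phi^{N+1}(x_j(k))-\phi^N(x_j(k+1))\big].\end{aligned}$$
By (4), the three terms are bounded by $C|v_{j-1}(k+N)|$, $\sigma|e(k)|$ and $C\sigma^N|v_j(k)|$. The last bound is at most $C\sigma^{2N}|e(k)|$. Hence, for large $N_1$,
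$$|e(k+1)|\le\bar\sigma|e(k)|+C|v_{j-1}(k+N)|.$$
By convexity of the square and (4), $|e(k+1)|^2\le\bar\sigma|e(k)|^2+Cr_{j-1}(k+N)$. Iterate this inequality and use $r_j(k)\le C\sigma^{2N}|e(k)|^2$. ∎

With our normalization, the optimal average cost is zero. The next result turns the monotonicity in [8] into a contraction.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, let $\mathbf z_0$ be $d$-admissible, and let $N\ge N_1$. Then
$$0\le\bar S_j\le C\sigma^{2N}\bar S_{j-1},\qquad j\ge2.$$

*Proof.* For $j\ge1$, the function $V$ is bounded along $\mathbf z_j$, so $\bar S_j=\limsup_T\frac1T\sum_{k<T}r_j(k)\ge0$. Summing (9) gives
$$\sum_{k=M}^{T-1}r_j(k)\le C\sigma^{2N}\Big(\mathcal E_j+\sum_{k<T+N}r_{j-1}(k)\Big).$$
Divide by $T$ and take upper limits. ∎

### C. Convergence to the global optimum

The average cost does not reflect the first $M$ steps, where constraints may be active and the problem may have many local minima. We represent this part of the problem by
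$$F(y)=\begin{cases}E_M(x^0,y),&y\in\mathbb B,\\+\infty,&y\notin\mathbb B,\end{cases}\qquad F_\mu(y)=\min_{y'}\big\{F(y')+\mu|y'-y|^2\big\},\quad\mu>0.$$
The function $F$ is nonnegative, lower semicontinuous and independent of $N$. By Lemma 3.3, it vanishes at $x^*(M)$ for each $\mathbf z^*\in\mathcal O$. Its Moreau envelope $F_\mu$ is continuous, and comparison with a zero of $F$ gives
$$F_\mu(y)\le\min\{F(y),4b^2\mu\},\qquad y\in\mathbb B.\tag{10}$$

For $j\ge1$, define
$$\Psi_j=\sum_{k<M}r_j(k),\qquad \tau_j=\begin{cases}\sum_{k\ge M}r_j(k),&J_0<\infty,\\ \sup_{k\ge M}r_j(k),&J_0=\infty.\end{cases}$$
Then $F(y_j)\le\Psi_j$. If $J_0<\infty$, Lemma 2.1 gives $x_j(k)\to0$, and telescoping gives $J_j-J^*=\Psi_j+\tau_j$. In both cases $\tau_j$ is finite.

**Lemma 3.5.** There are constants $C_0>0$ and $C_1\ge1$ such that, with
$$\mu=C_0\sigma^{2N},\qquad G_j=\Psi_j+\tau_j/\mu,$$
we have
$$G_j\le\Psi_j+\mathcal E_j+\tau_{j-1}\le F_\mu(y_{j-1})+C_1\tau_{j-1},\qquad j\ge2.\tag{11}$$

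*Proof.* Taking the sum or the supremum in (9) gives $\tau_j\le C\sigma^{2N}(\mathcal E_j+\tau_{j-1})$. This proves the first inequality if $C_0$ is large.

Inequality (2) with $T=M$, written in terms of residuals, gives
$$\Psi_j+\mathcal E_j\le E_N(x^0,x_{j-1}(N))+M\tau_{j-1}.$$
For any $y\in\mathbb B$, (4) and (5) give
$$|x_{j-1}(N)-\phi^{N-M}(y)|\le\sigma^{N-M}|y-y_{j-1}|+C\sqrt{\tau_{j-1}}.$$
By passing through $y$ at time $M$ and applying (6), we obtain
$$E_N(x^0,x_{j-1}(N))\le F(y)+E_{N-M}(y,x_{j-1}(N))\le F(y)+C\sigma^{2(N-M)}|y-y_{j-1}|^2+C\tau_{j-1}.$$
Take $C_0\ge C\sigma^{-2M}$ and minimize over $y$. ∎

Enlarge $N_1$ so that $C_1\mu\le\frac12$, and put $\Delta_j=G_{j-1}-G_j$. The right side of (11) is then at most $G_{j-1}-\tau_{j-1}/(2\mu)$. Hence
$$\Delta_j\ge\frac{\tau_{j-1}}{2\mu}\ge0,\qquad \mathcal E_j\le\Delta_j+\frac{\tau_j}{\mu}\le\Delta_j+2\Delta_{j+1},\qquad j\ge2.\tag{12}$$
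Also, $J_j-J^*\le G_j$ whenever $J_0<\infty$.

**Definition 3.1.** A point $y\in\mathbb B$ is a *$\mu$-trap* if $F_\mu(y)=F(y)>0$.

**Lemma 3.6.** The limit $G_\infty=\lim_jG_j$ exists and is at most $4b^2\mu$. If there is no $\mu$-trap, then $G_\infty=0$, and every subsequence of $(\mathbf z_j)$ has a further subsequence that converges, uniformly in $k$, to an element of $\mathcal O$.

*Proof.* By (12), $G_j$ is nonincreasing, $\tau_j\to0$ and $\Psi_j\to G_\infty$. Let $y$ be a cluster point of $(y_j)$. Lower semicontinuity gives $F(y)\le G_\infty$, while (11) gives $G_\infty\le F_\mu(y)$. By (10),
$$G_\infty=F(y)=F_\mu(y)\le4b^2\mu.$$
In the absence of traps, this number is zero.

Suppose that $G_\infty=0$. From any subsequence, extract one along which the first $M$ pairs converge. Their limit is a trajectory that ends at some $y\in\mathbb B$. Since
$$\Psi_j=\sum_{k<M}l(z_j(k))+V(y_j)-J^*\to0,$$
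continuing this limit with $\kappa$ gives a trajectory $\mathbf z^*\in\mathcal O$. For $k\ge M$, (4) and (5) give $|z_j(k)-z^*(k)|\le C(|y_j-y|+\sqrt{\tau_j})$. The convergence is therefore uniform. ∎

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold, let $\mathbf z_0$ be $d$-admissible with $J_0<\infty$, and let $N\ge N_1$. Then $\lim_jJ_j\le J^*+C\sigma^{2N}$.

Suppose also that, for some $\alpha\in(0,1]$, every infinite trajectory from $x^0$ satisfies $J(\mathbf z)-J^*\ge\alpha\operatorname{dist}(\mathbf z,\mathcal O)^2$. Then
$$J_j-J^*\le\frac C\alpha\Big(\frac{C\sigma^{2N}}{\alpha}\Big)^{j-2}(J_0-J^*),\qquad j\ge2.$$

*Proof.* The first claim follows from Lemma 3.6.

If $F(y)<\infty$, an optimal $M$-step trajectory to $y$, continued with $\kappa$, has cost $J^*+F(y)$. The growth condition thus gives $F(y)\ge\alpha\operatorname{dist}(y,F^{-1}(0))^2$, and so $F_\mu\le(\mu/\alpha)F$. By (11), $G_j\le(C_1\mu/\alpha)G_{j-1}$. Finally, $G_1\le(J_0-J^*)/\mu$. ∎

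Quadratic growth can fail even for polynomial data. We now obtain exact optimality without it, from a condition on the form of the model.

**Assumption 3.1.** The sets $\mathbb X,\mathbb U$ and the graphs of $f,l$ over $\mathbb X\times\mathbb U$ are globally subanalytic. Moreover, $f$ and $l$ are real analytic near the origin.

This holds, for example, if $\mathbb X$ and $\mathbb U$ are semialgebraic and $f,l$ are analytic on a neighborhood of $\mathbb X\times\mathbb U$. Obstacles, disconnected sets and cusps are allowed.

We use two published facts.

**(F1)** Globally subanalytic sets form an o-minimal structure [13]. In particular, any set defined from finitely many of them by a first-order formula is again globally subanalytic. They include semialgebraic sets and the graph, over a compact ball, of any function analytic near that ball.

**(F2)** Let $\Phi:\mathbb R^n\to[0,\infty]$ be lower semicontinuous and globally subanalytic, with bounded domain and minimum zero. Then there are $\delta>0$ and $\theta\in(\frac12,1)$ such that
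$$|\xi|\ge\Phi(y)^\theta\tag{13}$$
whenever $0<\Phi(y)\le\delta$ and $\xi$ is a Fréchet subgradient at $y$, that is, $\Phi(y')\ge\Phi(y)+\xi^\top(y'-y)+o(|y'-y|)$. This is [12, Theorem 11 and Corollary 12]. The multiplicative constant there is removed by increasing $\theta$ and decreasing $\delta$.

We can now state the main result.

**Theorem 3.3.** Let Assumptions 2.1, 2.2 and 3.1 hold, and let $x^0\in\mathbb C_d$. There are $N_0<\infty$ and $\beta>1$ such that the following statements hold for every $N\ge N_0$, every $d$-admissible initial trajectory from $x^0$, and every choice of global minimizers in Problem 1.

1) $\operatorname{dist}(\mathbf z_j,\mathcal O)\to0$.

2) If $J_0<\infty$, then
$$\limsup_{j\to\infty}j^\beta(J_j-J^*)\le(C\beta\sigma^{2N})^\beta.$$
In particular, $\sum_j(J_j-J^*)<\infty$.

3) There is $\mathbf z_\infty\in\mathcal O$ with $\sup_{k\ge2N}|z_j(k)-z_\infty(k)|\to0$. If no two distinct elements of $\mathcal O$ coincide from some time on, the supremum may be taken over all $k\ge0$.

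*Proof.* By Lemma 3.1, $V$ is analytic near $\mathbb B$. The function $W_M$ is a minimum over finitely many variables with globally subanalytic data. By (F1), $F$ is globally subanalytic, jointly in $(x^0,y)$. Take $\delta$ and $\theta$ from (F2) for the given $x^0$, and put $\beta=1/(2\theta-1)>1$. Choose $N_0\ge N_1$ with $4b^2C_0\sigma^{2N_0}\le\delta$.

*Statement 1.* A $\mu$-trap $y$ minimizes $F+\mu|\cdot-y|^2$, so zero is a Fréchet subgradient of $F$ at $y$. By (10), it also satisfies $0<F(y)\le\delta$. This contradicts (13). Hence there is no trap, and Lemma 3.6 gives statement 1 and $G_j\to0$.

*Statement 2.* Let $j\ge2$ be so large that $G:=G_{j-1}\le\delta$. Let $y'$ minimize $F+2\mu|\cdot-y_{j-1}|^2$, and put $D=\mu|y'-y_{j-1}|^2$. Minimality of $y'$ and (11) give
$$F(y')+2D\le\Psi_{j-1}\le G,\qquad G_j\le F(y')+D+\tfrac12(G-\Psi_{j-1}).$$
Combining these inequalities yields both
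$$G_j\le G-D\qquad\text{and}\qquad G_j\le\tfrac12(F(y')+G).$$
If $F(y')\le G/2$, then $G_j\le3G/4$. Otherwise $0<F(y')\le\delta$. The vector $4\mu(y_{j-1}-y')$ is a Fréchet subgradient of $F$ at $y'$, so (13) gives
$$16\mu D\ge F(y')^{2\theta}\ge G^{2\theta}/4.$$
In both cases,
$$G_j\le G-\min\Big\{\frac G4,\frac{G^{2\theta}}{64\mu}\Big\}.$$

Suppose that all $G_j$ are positive. Since $G_j\to0$ and $2\theta>1$, the second term of the minimum is the smaller one for large $j$. Convexity of $t\mapsto t^{1-2\theta}$ then gives
$$G_j^{-1/\beta}\ge G_{j-1}^{-1/\beta}+\frac1{64\beta\mu}.$$
Therefore
$$\limsup_jj^\beta G_j\le(64\beta\mu)^\beta.\tag{14}$$
If some $G_j$ is zero, all later ones are zero and (14) is immediate. Note that (14) holds whether or not $J_0$ is finite. When it is finite, $J_j-J^*\le G_j$ gives statement 2.

*Statement 3.* By (14) and the Cauchy–Schwarz inequality,
$$\sum_{2^i<j\le2^{i+1}}\sqrt{\Delta_j}\le(2^iG_{2^i})^{1/2}=O\big(2^{-i(\beta-1)/2}\big).$$
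Thus $\sum_j\sqrt{\Delta_j}<\infty$. By (12), $\sqrt{\tau_j}$ and $\sqrt{\mathcal E_j}$ are summable as well. Comparing both states below with $\phi^N(y_j)$ and using (4)–(6), we get
$$|x_j(M+N)-x_{j-1}(M+N)|\le C\big(\sqrt{\tau_j}+\sqrt{\mathcal E_j}\big).$$
Hence $x_j(M+N)$ converges to a point of $\mathbb B$.

All the subsequential limits in Lemma 3.6 pass through this point at time $M+N\le2N$. By Lemma 3.1, they coincide from then on. Under the additional hypothesis they coincide at all times. Lemma 3.6 now gives both claims. ∎

**Corollary 3.1.** Under Assumptions 2.1, 2.2 and 3.1, let $\mathbf z_0$ be any initial trajectory of finite cost. Then $J_j$ decreases to $J^*$ for every sufficiently large fixed $N$.

*Proof.* By (1), $\mathbf z_0$ tends to zero. Apply Remark 2.1, Lemma 2.1 and Theorem 3.3. ∎

**Remark 3.1.** The extra hypothesis in statement 3 holds if the optimal trajectory is unique. Some such condition is necessary when minimizers are chosen arbitrarily. If two optimal first inputs have the same cost and successor, the controller may alternate between them forever.

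**Remark 3.2.** The nonlinear regulator simulated in [8] has analytic dynamics, box constraints, a positive definite quadratic cost and a controllable linearization. Corollary 3.1 therefore applies to it with $\lambda=0$. It does not certify the particular horizon $N=4$ used there.

## IV. Extension to Varying Initial States

The horizon $N_0$ depends on $x^0$, and Section V shows that it can be unbounded on a compact set. Its growth is nevertheless slow.

We use two further properties of globally subanalytic functions [13]. First, the domain of such a function is a finite disjoint union of globally subanalytic cells on each of which it is continuous, and each cell is open or has lower dimension. Second, a positive such function of one variable is bounded below near $0^+$ by a power of its argument.

**Theorem 4.1.** Let Assumptions 2.1, 2.2 and 3.1 hold. There is a nonempty compact subanalytic set $\Sigma\subset\mathbb C_d$ of dimension less than $n$ such that, for $x^0\in\mathbb C_d\setminus\Sigma$, the conclusions of Theorem 3.3 hold whenever
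$$N\ge C\big(1+|\ln\operatorname{dist}(x^0,\Sigma)|\big).$$

*Proof.* The proof of Theorem 3.3 uses $N\ge N_0$ only to ensure that $N\ge N_1$ and that there is no trap. Let $\mu^*(x^0)$ be the supremum of those $\mu\in(0,1]$ for which there is no $\mu$-trap. That proof shows that $\mu^*(x^0)>0$. Since $F_\mu$ is nondecreasing in $\mu$, there is no trap for any $\mu<\mu^*(x^0)$. By (F1), $\mu^*$ is globally subanalytic on $\mathbb C_d$.

Decompose $\mathbb C_d$ into cells on which $\mu^*$ is continuous, and let $\Sigma$ be the complement in $\mathbb C_d$ of the open cells. This set is compact and has dimension less than $n$. It is nonempty because a nonempty compact subset of $\mathbb R^n$ is not open. Put
$$\chi(s)=\min\{\mu^*(x):x\in\mathbb C_d,\ \operatorname{dist}(x,\Sigma)\ge s\}$$
for those $s>0$ for which the set is nonempty. By compactness, $\chi$ is positive. It is also nondecreasing and globally subanalytic, with bounded domain. Hence $\chi(s)\ge cs^p$ for some $p>0$.

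It therefore suffices that $N\ge N_1$ and $C_0\sigma^{2N}<c\operatorname{dist}(x^0,\Sigma)^p$. ∎

## V. Examples

### A. Sharpness of the bounds

Let $f(x,u)=u$, $\mathbb U=[-1,1]$, $\mathbb X=[-1,1]\cup[2,4]$ and $x^0\in[2,4]$. Take
$$l(x,u)=\begin{cases}(u-x)^2+x^2/2,&|x|\le1,\\2-u^2+h(x,u),&x\in[2,4],\end{cases}$$
where $h$ is continuous and $\min_uh(x,u)=0$. We abbreviate $h(x^0,u)$ to $h(u)$. Assumptions 2.1 and 2.2 hold with $\lambda=0$. Unless stated otherwise, $N\ge2$ and $x_0(k)=2^{1-k}$ for $k\ge1$. This trajectory is 1-admissible and has finite cost.

For $|x|\le1$ we have $l=2(u-x/2)^2+x^2-u^2$. Therefore $V(x)=x^2$ and $\kappa(x)=x/2$ there. It follows that $\rho=\frac12$, $J^*=2$ and $J_j-J^*\ge h(x_j(1))$.

For endpoints in $[-1,1]$, the unconstrained minimizer of the quadratic cost obeys $5x(t)=2x(t-1)+2x(t+1)$, so it stays in $[-1,1]$. Least squares gives
$$E_T(x,\zeta)=\frac{3(\zeta-2^{-T}x)^2}{2(1-4^{-T})}.$$
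In the variables $\xi_j(k)=2^{k-1}x_j(k)$, $k\ge1$, we have $\xi_0\equiv1$, and the controller becomes
$$\xi_j(1)\in\arg\min_{|u|\le1}\{h(u)+\nu(u-\xi_{j-1}(N))^2\},\qquad \xi_j(k+1)=(1-\omega)\xi_j(k)+\omega\xi_{j-1}(k+N),\tag{15}$$
with $\nu=6/(4^N-4)$ and $\omega=3/(4^N-1)$.

We use the following comparison. Suppose that $-1\le y'\le y\le1$ and
$$h(u)+\nu(u-y)^2>h(y')+\nu(y'-y)^2\quad\text{for all }u\in[-1,y').\tag{16}$$
Then $\inf_k\xi_{j-1}(k)\ge y$ implies $\inf_k\xi_j(k)\ge y'$. Indeed, (16) remains true when $y$ increases, so $\xi_j(1)\ge y'$, and the recursion in (15) forms convex combinations.

*1) Horizon.* Let $h(x,u)=1-u^2+(x-3)^2(1+u)$, and suppose that $0<\epsilon:=(x^0-3)^2\le4^{-N}$. For $y=y'=1$, the two sides of (16) differ by
$$(1-u)\big(1+u-\epsilon+\nu(1-u)\big).$$
This is positive on $[-1,1)$ because $\epsilon<\min\{2,2\nu\}$. Hence $J_j-J^*\ge2\epsilon$ for all $j$.

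Near $x^0=3$, the required horizon thus exceeds $\log_2(1/|x^0-3|)$, which matches the order in Theorem 4.1. Taking $\epsilon=4^{-N}$ shows that the first bound of Theorem 3.2 fails for $\sigma<\rho$.

*2) Rate.* Let $h(u)=u^{2p}$ with an integer $p\ge2$. Define $t_0=1$ and $t_j>0$ by $t_j+(p/\nu)t_j^{2p-1}=t_{j-1}$. By strict convexity, (16) holds with $y=t_{j-1}$ and $y'=t_j$. Moreover, $t_j\to0$ and $t_j^{2-2p}-t_{j-1}^{2-2p}\to2p(p-1)/\nu$. Therefore
$$J_j-J^*\ge t_j^{2p}\sim\Big(\frac{\nu}{2p(p-1)j}\Big)^{p/(p-1)}.$$
Since $p$ is arbitrary, no exponent $\beta>1$ works for all problems in Theorem 3.3.

*3) Average cost.* Take instead $x_0(k)=1$ for $k\ge1$. By (15), the limits $\bar x_j=\lim_kx_j(k)$ exist and satisfy $\bar x_j=\frac{3\cdot2^N}{4^N+2}\bar x_{j-1}$. Since $\bar S_j=\bar x_j^2/2$, we get $\bar S_j\ge\rho^{2N}\bar S_{j-1}>0$. Thus Theorem 3.1 fails for $\sigma<\rho$.

### B. Role of the assumptions

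*1) Smooth data.* In the system above, let $h$ be nondecreasing, zero for $u\le0$, and equal to $e^{-4^i}$ on $[4^{-i}/2,4^{-i}]$ for each $i\ge0$. Joining these levels by rescaled copies of one smooth step makes $h$ a $C^\infty$ function.

For any $N\ge2$, choose $i$ with $\nu4^{-2i}/4>e^{-4^i}$. Then (16) holds with $y=y'=4^{-i}$, so $J_j-J^*\ge e^{-4^i}$ for all $j$. Hence Assumption 3.1 cannot be replaced by $C^\infty$ smoothness in Theorem 3.3 or Corollary 3.1.

*2) Controllability and interiority.* Let $h(u)=u^2$, and add a state $w\in[-2,2]$ with cost $w^2$ and $w(0)=0$. Let $w^+=w/2+u$ when $x\in[2,4]$, and $w^+=w/2$ otherwise. The linearization is stabilizable but not controllable. The terminal constraint forces $u_j(0)=1$, so $J_j\ge3>J^*=2$ for all $j$ and $N$.

Now add to $w^+$ an input $u'\in[-1,0]$ with cost $(u')^2$, equal to zero along $\mathbf z_0$. The linearization becomes controllable, but the steady state lies on the boundary. The value $w(k)=2^{1-k}$ is the largest attainable one, so the terminal constraints still force $u_j(0)=1$ and $u'_j\equiv0$. In both cases the conclusion of Corollary 3.1 fails.

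*3) Degenerate Hessian.* Let $f(x,u)=u$ and $\mathbb X=\mathbb U=[-1,1]^2$. Write $x=(p,w)$ and $u=(p^+,w^+)$, and set
$$\Pi=(p^+-p/2)^4+(w^+-w/4)^2(w^+-w/4-p/4)^2,$$
$$r=K\Pi+p^4(w^+-w/4)^2,\qquad l=r+|x|^4-|u|^4.$$
Where $\Pi=0$ we have $|u|^2\le\frac38|x|^2$. By homogeneity and compactness, $K\Pi+|x|^4-|u|^4$ is positive definite for large $K\ge1$. All our assumptions then hold with $\lambda=0$, except that $H=0$. From $x^0=(1,0)$, trajectories of finite cost satisfy $J=1+\sum_kr(z(k))$, and $J^*=1$.

Fix $N$ and let $\epsilon=2^{-k_0}$ be small. Let $\mathbf z_0$ have $p(k)=2^{-k}$ and $w^+=w/4$, except that $w^+=w/4+p/4$ at time $k_0$. It is admissible with $d=2$, and $J_0-J^*=\epsilon^6/16$.

On any trajectory with $J\le J_0$, the bound $\Pi\le\epsilon^6$ gives digits $s_k\in\{0,1\}$ such that, uniformly in $k$,
$$p(k)=2^{-k}+O(\epsilon^{3/2}),\qquad w(k+1)=\tfrac14w(k)+\tfrac14s_k2^{-k}+O(\epsilon^{3/2}).$$
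For $i<k_0$, the digit $s_i=1$ would give $r(z(i))\ge(4-o(1))\epsilon^6$, so $s_i=0$. Hence, for $k_0<k\le k_0+N$,
$$4^{k-k_0}w(k)/\epsilon=\sum_{i=k_0}^{k-1}s_i2^{i-k_0}+O(4^N\epsilon^{1/2}).$$
For small $\epsilon$, each of these $N$ states determines $s_{k_0}$, as the parity of the nearest integer.

Consider the trajectory formed by the applied inputs, the current plan and the stored tail. Each solution of Problem 1 changes at most $N-1$ of its states and does not increase its cost. The digit $s_{k_0}=1$ is therefore preserved, and $J_j-J^*\ge\epsilon^6/32$ for all $j$. Thus Theorem 3.3 fails without the Hessian condition, even for polynomial data.

## VI. Conclusion

For dissipative subanalytic problems with a regular analytic steady state, ILEMPC with a sufficiently long fixed horizon converges from admissible initial trajectories to the set of global infinite-horizon optima. When the initial cost is finite, the total loss over all iterations is finite. These results follow from comparing each execution with a proximal step of exponentially large step size.

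The analysis requires global solutions of Problem 1 and does not give a numerical value for the sufficient horizon. Optimal periodic operation and average constraints are not treated here.
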